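# Pair Inequalities for Bin Packing and Vertex Coloring: A Short Proof of Deep Dual Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Column generation (CG) can be stabilized by dual inequalities that retain at least one optimal dual solution. Gschwind and Irnich (2014) proved that pair inequalities, which price an item at least as high as any item that can always replace it, jointly have this property for bin packing, vertex coloring, and bin packing with conflicts. Their proof, like a later one by Haghani *et al.* (2020), repairs a solution of an extended primal model. We give a proof of a few lines that stays in the dual. In any feasible unit-cost set-partitioning linear program, the optimal dual solution of minimum Euclidean norm satisfies all these inequalities. Otherwise, interchanging two of its entries would give a second optimal solution of minimum norm. From this and an elementary observation on tight constraints, we derive both theorems of Gschwind and Irnich in full. We also extend the argument to set partitioning with general costs.

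*Key words:* Column generation, dual inequalities, minimum-norm solution

## 1. Introduction

Column generation (CG) solves a linear program (LP) with very many variables by letting dual prices decide which variables to consider next. These prices tend to fluctuate, which slows convergence. Valério de Carvalho (2005) and Ben Amor *et al.* (2006) countered this by constraining the prices in the *cutting stock problem* (CS) and the *bin packing problem* (BP). Gschwind and Irnich (2014, 2016) found further constraints and also treated *vector packing* (VP), *vertex coloring* (VC), and *bin packing with conflicts* (BPC). More recently, Haghani *et al.* (2020) allowed general costs, and You *et al.* (2026) used machine learning to predict orderings of prices.

The setting is the primal-dual pair

$$(P)\quad \min\{c^\top\lambda : A\lambda=b,\ \lambda\ge 0\},\qquad\qquad (D)\quad \max\{b^\top\pi : A^\top\pi\le c\},$$

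where $A$ has a finite row set $I$ and finitely many columns. Let $D^*$ be the set of optimal solutions of $D$. Following Ben Amor *et al.* (2006), an inequality is a *dual-optimal inequality* (DOI) if every point of $D^*$ satisfies it. A system $E^\top\pi\le e$ is a set of *deep dual-optimal inequalities* (DDOIs) if some point of $D^*$ satisfies the whole system. This notion presupposes $D^*\neq\emptyset$. By LP duality, the columns of $E$ with costs $e$ can then be added to $P$ without weakening its bound.

We regard Theorem 2 of Gschwind and Irnich (2014) as their main theorem. Its central claim is that certain *pair inequalities* $\pi_h\ge\pi_i$ are DDOIs for BP, VC, and BPC. It rests on a statement about binary matrices, their Proposition 4. The difficulty is to satisfy all pair inequalities at once, because correcting one may destroy another. We know of two earlier proofs, and both work in the extended primal model, where each added column replaces one item by another.

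Gschwind and Irnich (2014) pass to a basic solution so that the active replacements form an acyclic digraph. They choose a longest path, find an order in which its replacements can be carried out in a column, show that enough such columns are in use, and iterate until no arc remains.

Haghani *et al.* (2020, Proposition 1) give the simpler of the two arguments, stated for set covering with general costs. They assume that the replacements are transitive and that their penalties obey the triangle inequality. They then choose an extremal primal optimum and treat three cases, each with its own update: merging two consecutive replacements, cancelling two opposite ones, and carrying out a replacement in a column. Both proofs need LP duality to reach the statement about $D^*$.

This note makes three points. First, one interchange of two dual values suffices, provided that it is applied to the point of $D^*$ nearest to the origin. The proof needs no extended model, no duality theorem, no transitivity, and no iteration, and it never considers two replacements together. Second, it identifies a specific dual solution that satisfies all the inequalities. Third, the simplification does not depend on unit costs: with general costs, the interchange becomes a reflection.

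The ingredients are familiar. The two matrix properties below and the inequalities themselves are taken from Gschwind and Irnich (2014). For items of equal size, the case covered by Ben Amor *et al.* (2006), our argument reduces to the standard fact that a symmetric convex program has a symmetric optimum. In cooperative game theory, replaceability corresponds to the desirability relation, which the kernel is known to respect (Maschler and Peleg, 1966). Selecting the minimum-norm point of the least core is also common there (Yan and Procaccia, 2021; Kera *et al.*, 2026). Our contribution is the observation that the uniqueness of such a point settles all one-way replacements simultaneously.

Section 2 states the results for unit costs, Section 3 treats general costs, and Section 4 concludes. All proofs are in the Appendix, and none uses a result from the papers cited. Statement numbers and descriptions of earlier proofs refer to the 2014 and 2020 versions of those papers.

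## 2. Matrix Properties and the Resulting DOIs and DDOIs

We write $a\in A$ if $a$ is a column of $A$, and $a_i$ for its entry in row $i$. The $i$th unit vector is $u_i$, and $\|\cdot\|$ is the Euclidean norm. Throughout this section, $A$ is nonnegative and integer, $b$ is strictly positive, and $c=\mathbf 1$.

### 2.1. Exchange Property

We begin with the DOIs, which are the easier part.

**Definition 1.** (Exchange Property) Let $h\in I$ and $t\in\mathbb Z_+^I$. We say that $A$ has the *$(h,t)$-exchange property* if $a-u_h+t\in A$ for every $a\in A$ with $a_h\ge1$.

**Proposition 1.** *If $A$ has the $(h,t)$-exchange property, then $\pi_h\ge t^\top\pi$ is a DOI.*

This is Proposition 3 of Gschwind and Irnich (2014). Our proof is their exchange argument, with a direct perturbation in place of complementary slackness.

*Cutting Stock and Vector Packing.* Each item $i\in I$ has a demand $b_i>0$ and a nonzero weight vector $w_i\in\mathbb R_+^d$, and the capacity is $L\in\mathbb R_+^d$. The columns are all $a\in\mathbb Z_+^I$ with $\sum_i a_iw_i\le L$ componentwise. The case $d=1$ is CS, and $d\ge2$ is VP.

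**Theorem 1.** (Gschwind and Irnich, 2014, Theorem 1) *In CS or VP, let $h\in I$, $S\subseteq I\setminus\{h\}$, and $t\in\mathbb Z_{>0}^S$ satisfy $w_h\ge\sum_{s\in S}t_sw_s$ componentwise. Then $\pi_h\ge\sum_{s\in S}t_s\pi_s$ is a DOI.*

### 2.2. Row Replacement Property

In a binary model, an item cannot enter a column that already contains it. The exchange property must therefore be weakened.

**Definition 2.** (Row Replacement Property) Let $A$ be binary. A pair $(h,i)\in I\times I$ is a *valid replacement* if $a-u_h+u_i\in A$ for every $a\in A$ with $a_h=1$ and $a_i=0$.

Unlike in Proposition 1, the dual optimum now has to be chosen.

**Example 1.** Let $A$ have the columns $u_1$, $u_2$, and $u_1+u_2$, and let $b=\mathbf 1$. Both $(1,2)$ and $(2,1)$ are valid replacements. The set $D^*$ is the segment from $(1,0)$ to $(0,1)$, and only its midpoint satisfies both pair inequalities.

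The midpoint in this example is the point of $D^*$ nearest to the origin. That choice always works.

**Proposition 2.** *Let $A$ be binary, $b=\mathbf 1$, $c=\mathbf 1$, and $D^*\ne\emptyset$. The unique point $\pi$ of minimum norm in $D^*$ satisfies $\pi_h\ge\pi_i$ for every valid replacement $(h,i)$. In particular, these inequalities are a set of DDOIs.*

The last sentence is Proposition 4 of Gschwind and Irnich (2014). We apply it to the three binary problems.

*Bin Packing with Conflicts.* The items $i\in I$ have weights $0\le w_i\le L$ and are the vertices of a simple graph. Let $N(i)$ be the set of neighbors of $i$, and write $w(S)=\sum_{s\in S}w_s$. A set $T\subseteq I$ is *feasible* if it is independent and $w(T)\le L$. The columns of $A$ are the incidence vectors of the feasible sets, and $b=\mathbf 1$.

*Bin Packing and Vertex Coloring.* BP is the special case without edges. VC is the special case in which all weights are zero.

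For $h\in I$ and $S\subseteq I\setminus\{h\}$, consider the conditions

- (W) $\;w(S)\le w_h$;
- (N) $\;S$ is independent, and $N(s)\subseteq N(h)\cup\{h\}$ for all $s\in S$.

Table 1 uses them to define the two hypotheses of the theorem.

| Problem | $h$ *dominates* $S$ if | $h$ *excludes* $s$ if |
|---|---|---|
| (a) BP | (W) | $w_h+w_s>L$ |
| (b) VC | (N) | $h\in N(s)$ |
| (c) BPC | (W) and (N) | $w_h+w_s>L$ or $h\in N(s)$ |

Table 1: Hypotheses of Theorem 2

**Theorem 2.** (cf. Gschwind and Irnich, 2014, Theorem 2) *The following hold for each of BP, VC, and BPC.*

(i) *The pair inequalities $\{\pi_h\ge\pi_i : h\text{ dominates }\{i\}\}$ are a set of DDOIs. The minimum-norm point of $D^*$ satisfies all of them.*

(ii) *If $h$ dominates $\{i\}$ and excludes $i$, then $\pi_h\ge\pi_i$ is a DOI.*

(iii) *If $h$ dominates $S$ and excludes every $s\in S$, then $\pi_h\ge\sum_{s\in S}\pi_s$ is a DOI.*

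These three statements, read for the three rows of Table 1, contain all nine assertions of the original theorem. For BPC, the hypothesis of (iii) is slightly weaker than the original one, since the reason for exclusion may vary with $s$.

## 3. Replacements with General Costs

Let $A$ be binary and $b=\mathbf 1$, and let each column $a$ have an arbitrary real cost $c(a)$. Among identical columns we keep a cheapest one, which does not affect $D$. Let $R$ be any set of valid replacements $(h,i)$ with $h\ne i$. Suppose that each has a penalty $\rho_{hi}\in\mathbb R$ such that

$$c(a-u_h+u_i)\le c(a)+\rho_{hi}\qquad\text{for all } a\in A \text{ with } a_h=1,\ a_i=0. \tag{1}$$

The associated inequalities, introduced by Haghani *et al.* (2020), are

$$\pi_i-\pi_h\le\rho_{hi}\qquad\text{for all }(h,i)\in R. \tag{2}$$

**Proposition 3.** *In this setting, assume* (1) *and $D^*\neq\emptyset$. If a vector $p\in\mathbb R^I$ satisfies* (2)*, then so does the point of $D^*$ nearest to $p$. Hence,* (2) *is a set of DDOIs whenever it has a solution. If all penalties are nonnegative, the same holds for the covering model, in which $D$ also contains the constraint $\pi\ge0$.*

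Neither transitivity nor a triangle inequality is assumed. For nonnegative penalties one can take $p=0$.

The covering statement does need some restriction. Give the columns $u_1$, $u_2$, and $u_1+u_2$ the costs $3$, $1$, and $1$. Then $\rho_{12}=-2$ satisfies (1), but $\pi_2-\pi_1\le-2$ is incompatible with $\pi\ge0$ and $\pi_1+\pi_2\le1$.

## 4. Conclusions

In unit-cost set partitioning, two prices that violate the pair inequality of a valid replacement can be interchanged without changing feasibility, objective value, or norm. The minimum-norm dual optimum is unique, so it has no such violation. This accounts for all the pair DDOIs of Gschwind and Irnich for BP, VC, and BPC.

The minimum-norm point serves only as a witness, and a CG algorithm need not compute it. The earlier primal arguments remain useful for a separate task, namely converting a given solution of the extended model into a solution of $P$.

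## References

Ben Amor, H., Desrosiers, J., and Valério de Carvalho, J. M. (2006). Dual-optimal inequalities for stabilized column generation. *Operations Research*, **54**(3), 454–463.

Gschwind, T. and Irnich, S. (2014). Dual inequalities for stabilized column generation revisited. Discussion Paper 1407, Gutenberg School of Management and Economics, Johannes Gutenberg University Mainz.

Gschwind, T. and Irnich, S. (2016). Dual inequalities for stabilized column generation revisited. *INFORMS Journal on Computing*, **28**(1), 175–194.

Haghani, N., Contardo, C., and Yarkony, J. (2020). Smooth and flexible dual optimal inequalities. arXiv:2001.02267.

Kera, H., Yamauchi, T., and Nagarajan, S. G. (2026). Rethinking least-core computation in contextual-distractor games. arXiv:2610.06087.

Maschler, M. and Peleg, B. (1966). A characterization, existence proof and dimension bounds for the kernel of a game. *Pacific Journal of Mathematics*, **18**(2), 289–328.

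Valério de Carvalho, J. M. (2005). Using extra dual cuts to accelerate column generation. *INFORMS Journal on Computing*, **17**(2), 175–182.

Yan, T. and Procaccia, A. D. (2021). If you like Shapley then you'll love the core. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence*.

You, Z. R., Tang, B., Liu, H., and Mo, B. (2026). Learned pairwise deep dual-optimal inequalities for stabilizing column generation. arXiv:2607.13373.

## Appendix

### A. Proofs

We use one elementary fact: a nonempty closed convex set in $\mathbb R^I$, such as $D^*$, has exactly one point nearest to a given point. A nearest point exists by compactness, and the midpoint of two different nearest points would be strictly nearer.

**Proof of Proposition 1:**
Let $\pi\in D^*$. Some column $a$ with $a_h\ge1$ has $a^\top\pi=1$, since otherwise a small increase of $\pi_h$ would preserve feasibility and improve the objective. As $a-u_h+t$ is also a column,

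$$1\ge(a-u_h+t)^\top\pi=1-\pi_h+t^\top\pi. \qquad\square$$

**Proof of Theorem 1:**
Extend $t$ by zeros outside $S$. If $a\in A$ and $a_h\ge1$, then $a-u_h+t$ is nonnegative and integer, and its weight is at most that of $a$ in every dimension. It is therefore a column, and Proposition 1 applies. □

**Proof of Proposition 2:**
Let $\pi$ be the point of minimum norm in $D^*$. Suppose that $\pi_h<\pi_i$ for a valid replacement $(h,i)$, and obtain $\pi'$ from $\pi$ by interchanging these two entries. Consider any column $a\in A$.

- If $a_h\le a_i$, then $a^\top\pi'=a^\top\pi+(a_h-a_i)(\pi_i-\pi_h)\le a^\top\pi\le1$.
- If $a_h=1$ and $a_i=0$, then $a^\top\pi'=(a-u_h+u_i)^\top\pi\le1$, because $a-u_h+u_i\in A$.

Thus $\pi'$ is feasible. It has the same sum of entries and the same norm as $\pi$, so it is a second point of minimum norm in $D^*$. This contradicts uniqueness. □

**Proof of Theorem 2:**
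Row (c) of Table 1 reduces to row (a) if there are no edges and to row (b) if all weights are zero. It therefore suffices to treat BPC. We have $D^*\ne\emptyset$, because $\pi=0$ is feasible and the singleton columns give $\pi\le\mathbf 1$, which bounds the objective.

Let $h$ dominate $S$, and let $T$ be a feasible set containing $h$, with incidence vector $a$. Then

$$T'=(T\setminus\{h\})\cup S$$

is feasible. Indeed, (W) gives $w(T')\le w(T)$. Both $T\setminus\{h\}$ and $S$ are independent. No edge joins them, since by (N) all neighbors of $S$ lie in $N(h)\cup\{h\}$, which is disjoint from $T\setminus\{h\}$.

(i): If $S=\{i\}$ and $i\notin T$, then $T'$ has incidence vector $a-u_h+u_i$. Hence $(h,i)$ is a valid replacement, and Proposition 2 applies.

(ii) and (iii): If $h$ excludes every $s\in S$, then $T\cap S=\emptyset$. So $T'$ has incidence vector $a-u_h+t$ with $t=\sum_{s\in S}u_s$, and Proposition 1 gives (iii). Statement (ii) is the case $S=\{i\}$. □

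**Proof of Proposition 3:**
Let $\pi$ be the point of $D^*$ nearest to $p$. Suppose that $\delta=\pi_i-\pi_h-\rho_{hi}>0$ for some $(h,i)\in R$, and put $\pi'=\pi+\delta(u_h-u_i)$. A column with $a_h\le a_i$ has $a^\top\pi'\le a^\top\pi\le c(a)$. For a column with $a_h=1$ and $a_i=0$, condition (1) gives

$$a^\top\pi'=(a-u_h+u_i)^\top\pi-\rho_{hi}\le c(a-u_h+u_i)-\rho_{hi}\le c(a).$$

In the covering model with $\rho_{hi}\ge0$, we also have $\pi'\ge0$, since $\pi'_h>\pi_h\ge0$ and $\pi'_i=\pi_h+\rho_{hi}\ge0$. The sum of the entries is unchanged, so $\pi'\in D^*$ in either model. Finally,

$$\|\pi'-p\|^2-\|\pi-p\|^2=2\delta\,(\pi_h-\pi_i+p_i-p_h+\delta)=2\delta\,(p_i-p_h-\rho_{hi})\le0.$$

Since $\pi'\ne\pi$, this contradicts the uniqueness of the nearest point. □
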